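# On the Price of Symmetry in Relaxation Labeling

Claude

*Autonomous unpublished manuscript*

*Abstract*—When the compatibilities of a relaxation labeling process are symmetric, the process climbs a functional. This paper asks whether nonsymmetric pairwise compatibilities can always be traded for symmetric ones of somewhat higher order, on the same objects and labels, so that every strictly consistent labeling stays strictly consistent. If no object is allowed to support itself, they cannot. For every $n\ge 30\,000$ there are pairwise compatibilities on $n$ objects with two labels for which every such replacement has order greater than $n/1000$ and more than $2^{n/2000}$ nonzero coefficients. The skew part of these compatibilities has rank two. Order $n-1$ always suffices for $n\ge3$, so the linear growth is optimal. With $m$ labels, order $O(\sqrt\rho\,\log nm)$ suffices if the margins of support at each object vary by a factor of at most $\rho$, and the exponent of $\rho$ cannot be lowered. The exclusion of self-support is necessary, since otherwise order four suffices.

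*Index Terms*—Consistency, higher order compatibilities, polymatrix games, relaxation labeling, symmetry.

## MOTIVATION

Hummel and Zucker [6] extend symmetric pairwise relaxation labeling in two directions. One may give up symmetry, in which case a variational inequality takes the place of optimization. Alternatively, one may keep symmetry and raise the order of the compatibilities, in which case a functional survives. They argue for the first extension from English spelling, where a "q" says more about the next letter than a "u" says about the previous one.

It is natural to ask whether the second extension makes the first unnecessary. A nonsymmetric process may cycle, and gradient ascent cannot imitate that. But a designer has little use for the cycles. What the designer specifies is a dictionary of labelings at which the process should lock in, and many different compatibilities have the same dictionary. Indeed, we will see that no example with two or three objects needs nonsymmetry for this purpose. Perhaps a few cubic or quartic terms would do for all the others.

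We show that this hope fails badly. There are dictionaries held by nearly symmetric pairwise compatibilities such that any polynomial scoring each word above its one-letter misspellings has exponentially many terms, each involving a fixed fraction of all the objects. For the optimization viewpoint, then, the difficulty lies in the set of solutions itself.

## I. INTRODUCTION TO WORDS AND THEIR SUPPORT

There are $n$ objects, each with at most $m$ labels. A weighted labeling $\bar p$ gives each object $i$ nonnegative weights $p_i(\lambda)$ that sum to one. An unambiguous labeling has all weights equal to 0 or 1. We identify it with the *word* $x=(x_1,\dots,x_n)$ of its assigned labels. A *variant* of $x$ is a word that differs from $x$ at exactly one object.

A *pairwise system* consists of real compatibilities $r_{ij}(\lambda,\lambda')$ for $i\neq j$. Its support function is

$$s_i(\lambda;\bar p)=\sum_{j\ne i}\sum_{\lambda'} r_{ij}(\lambda,\lambda')\,p_j(\lambda').$$

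Its *skew part* is the matrix with entries $\frac12[r_{ij}(\lambda,\lambda')-r_{ji}(\lambda',\lambda)]$ and zero diagonal blocks. For $\lambda\ne x_i$, the *lead* of the assigned label over $\lambda$ is

$$g_{i\lambda}(x)=s_i(x_i;x)-s_i(\lambda;x).$$

The word $x$ is *strictly consistent* if all its leads are positive. The same definitions apply to any support function. In a pairwise system $s_i$ does not depend on $x_i$, so no variant of a strictly consistent word is strictly consistent.

The relaxation labeling process moves $\bar p$, in continuous time, along the projection of the support vector onto the set of feasible directions. A word is a *local attractor* if all trajectories starting sufficiently near it converge to it. Every strictly consistent word of a pairwise system is a local attractor [6, Theorem 9.1].

## II. SYMMETRIC RELAXATION LABELING PROCESSES

A *term* of order $k$ is a constant multiple of a product $p_{i_1}(\lambda_1)\cdots p_{i_k}(\lambda_k)$. A *functional* $A$ is a finite sum of terms, and its order is the largest order among them. A *symmetric system* is a support function of the form $\bar s=\operatorname{grad}A$. This covers the symmetric compatibilities of every order in [6, Section X], and sums of them, with at most one term for each nonzero coefficient.

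The system has *no self-support* if no term contains the same object twice. Some restriction of this kind is needed for our question, since $\sum_{i,\lambda}p_i(\lambda)^2$ makes every word strictly consistent without using context at all.

Symmetry has been studied from several directions. Faugeras and Berthod [3] base labeling on the optimization of a criterion. Pelillo [13] shows that, for symmetric compatibilities, the classical updating formula increases average local consistency. Pairwise systems are polymatrix games [10], and their strictly consistent words are the strict equilibria. Symmetric systems without self-support are potential games [12].

With two labels, pairwise systems are Hopfield networks [5] with possibly nonsymmetric weights. Functionals of higher order include the polynomial energies of dense associative memories [9]. The effect of symmetry on the storage of patterns in pairwise networks has been examined by the replica method [4] and by experiment [2]. Šíma, Orponen, and Antti-Poika [16] simulate convergent nonsymmetric networks by symmetric ones with additional units. Here the objects are fixed and the order is free. We know of no earlier lower bound on this order that grows with $n$.

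## III. RANKING

We will ask very little of a functional. In particular, it may have any number of unwanted local maxima.

*Definition 3.1:* A functional $A$ *ranks* a set $D$ of words if $A(x)>A(x')$ for every $x\in D$ and every variant $x'$ of $x$. □

Only the values on words enter this definition. On words we have $p_i(\lambda)^2=p_i(\lambda)$, and $p_i(\lambda)p_i(\mu)=0$ for $\lambda\ne\mu$. Self-support can therefore be removed from a ranking functional without raising its order.

*Observation 3.2:* Let $A$ have no self-support. A word $x$ is strictly consistent for $\operatorname{grad}A$ if and only if $A$ ranks $\{x\}$. If $A$ does not rank $\{x\}$, then $x$ is not a local attractor.

*Proof:* The functional is affine in the weights of each single object. Hence $g_{i\lambda}(x)=A(x)-A(x')$, where $x'$ is the variant with label $\lambda$ at $i$. This proves the first assertion.

If $A(x')\ge A(x)$, then $A\geq A(x)$ on the whole segment from $x$ to $x'$. The functional increases strictly whenever the process moves. Thus no trajectory starting on that segment, other than at $x$, converges to $x$. □

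The order needed for ranking will turn out to depend on how unequal the leads are.

*Definition 3.3:* Let $D$ be a set of strictly consistent words of a pairwise system. We say that $D$ has *spread* at most $\rho$ if, at each object, the largest lead occurring in $D$ is at most $\rho$ times the smallest. □

## IV. OVERVIEW OF RESULTS

The principal result is a lower bound valid for all functionals.

*Theorem 4.1:* Let $k\ge30$ and $n\ge 961k+1$ be integers. There is a pairwise system on $n$ objects, each with two labels, and a set $D$ of its strictly consistent words, such that:

1) every functional that ranks $D$ has at least $(3/2)^{k+1}$ terms that each involve more than $k$ distinct objects;
2) the skew part of the system has rank two; and
3) $D$ has spread at most $16(k+1)^2$.

*Corollary 4.2:* For every $n\ge30\,000$ there is a pairwise system on $n$ objects, each with two labels, with the following property. Consider any symmetric system without self-support on the same objects and labels. Suppose that it makes all strictly consistent words of the pairwise system strictly consistent, or merely makes them local attractors. Then its functional has order greater than $n/1000$ and more than $2^{n/2000}$ terms.

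*Proof:* Take $k=\lfloor (n-1)/961\rfloor$, so that $k+1>n/1000$. Apply Observation 3.2 and Theorem 4.1, and note that $3/2>\sqrt2$. □

Section V gives the corresponding upper bounds. The proof of Theorem 4.1 then proceeds in three steps. In Section VI we build a ring of objects that responds to a point of the plane. In Section VII we show that no scores of low degree in that point agree with the ring. In Section VIII we replace the point by further objects. Section IX returns to self-support.

## V. CONSTRUCTING FUNCTIONALS

Any set of strictly consistent words of a pairwise system is ranked by its indicator function, which has order at most $n$. The pairwise structure saves one order.

*Proposition 5.1:* The set $D$ of strictly consistent words of a pairwise system is ranked by a functional of order at most $\max(2,n-1)$.

*Proof:* Let $I(x)$ be 1 if $(x_1,\dots,x_{n-1})$ extends to a word of $D$, and 0 otherwise. On words, set

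$$A(x)=s_n(x_n;x)-\max_\lambda s_n(\lambda;x)+I(x).$$

The first summand has order two, and the others depend on only $n-1$ objects. We have $A\le1$, with equality exactly on $D$. Since no variant of a word of $D$ lies in $D$, the functional ranks $D$. □

For $n\le3$, therefore, symmetric pairwise compatibilities can hold every word that nonsymmetric ones hold. Four objects are enough for a difference to appear.

*Example 5.2:* Objects 1 and 2 have labels $\pm1$. Objects 3 and 4 have red labels $\pm1$ and blue labels $\pm1$. Take the following words, whose last two letters have the indicated color:

$$\text{red:}\quad (+,+,+,+),\ (+,-,-,-),\ (-,-,+,-),\ (-,-,-,+);$$
$$\text{blue:}\quad (-,+,+,+),\ (+,+,-,-),\ (+,-,+,-),\ (+,-,-,+).$$

Give objects 3 and 4 a large reward for agreeing in color. At object 3, add support $\lambda(1-x_1+2x_2-x_4)$ to the red label of sign $\lambda$, and $\lambda(1-2x_1-x_2-x_4)$ to the blue one. Treat object 4 likewise. With $e=(\frac12-x_3)+(\frac12-x_4)$, give objects 1 and 2 the respective supports

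$$\lambda(2x_2+e),\quad \lambda(-2x_1-3e)\qquad\text{(red)},$$
$$\lambda(2x_2+3e),\quad \lambda(-2x_1+e)\qquad\text{(blue)}.$$

These are pairwise, since each half of $e$ can be scaled according to its own color. Substitution shows that all eight words are strictly consistent.

Now let $A$ have order two, and let $J$ be its coefficient of $x_1x_2$. The decreases in $A$ caused by reversing $x_1$ in the four red words sum to $4J$. The decreases caused by reversing $x_2$ in the four blue words sum to $-4J$. They cannot all be positive. □

When the spread is small, a much lower order than $n-1$ is possible. The argument uses Chebyshev polynomials as they are used for intersections of halfspaces with a margin [7].

*Theorem 5.3:* A set $D$ of spread at most $\rho$, where $\rho>1$, is ranked by a functional of order at most $2d+1$, where $d=\lceil\frac14\sqrt\rho\,\ln(4nm)\rceil$.

*Proof:* Rescale the supports at each object so that all leads in $D$ lie in $[1,\rho]$. Let $C_d$ be the Chebyshev polynomial of degree $d$, and put

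$$Q(t)=C_d\!\left(\frac{\rho+1-2t}{\rho-1}\right)\Big/\,C_d\!\left(\frac{\rho+1}{\rho-1}\right).$$

The denominator is at least $\frac12\big(\frac{\sqrt\rho+1}{\sqrt\rho-1}\big)^d\ge\frac12e^{2d/\sqrt\rho}$. Hence $Q^2\le1/(nm)$ on $[1,\rho]$, while $Q(t)\ge1$ for $t\le0$. Define

$$A(\bar p)=-\sum_i\sum_{\mu}\sum_{\lambda\ne\mu}p_i(\mu)\,Q\big(s_i(\mu;\bar p)-s_i(\lambda;\bar p)\big)^2 .$$

On $D$ we have $A\ge-n(m-1)/(nm)>-1$. A variant of a word of $D$ has a negative lead, so $A\le-1$ there. □

## VI. GEOMETRIC STRUCTURE OF A NONSYMMETRIC RING

In Sections VI–VIII the labels are $\pm1$. We specify a system by giving each object an affine *field* $h_i=b_i+\sum_{j\ne i}w_{ij}x_j$. The corresponding compatibilities are

$$r_{ij}(\lambda,\lambda')=w_{ij}\lambda\lambda'+\frac{b_i\lambda+b_j\lambda'}{n-1}.$$

The lead at object $i$ is then $2x_ih_i$, and the skew part has the same rank as the matrix $(w_{ij}-w_{ji})$.

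Identify the plane with $\mathbb C$, with its real inner product $\langle\cdot,\cdot\rangle$. Fix $N\ge2$ and set

$$\eta=\frac{\pi}{2N},\qquad \zeta=e^{\mathrm i\eta},\qquad u_j=\zeta^{2j},\qquad v_j=\zeta^{2j+1}\qquad(j=1,\dots,N).$$

The *ring* has $N$ objects, with labels $y=(y_1,\dots,y_N)$. For the moment their fields also depend on an external point $a\in\mathbb C$:

$$h_j(a,y)=-\Big\langle v_j,\ a+\tfrac12\sum_{l\ne j}y_l(u_l+v_l)\Big\rangle. \tag{1}$$

Writing $\phi=\pi(j-l)/N$, we have $w_{jl}=-\frac12[\cos(\phi+\eta)+\cos\phi]$ for $j\neq l$. Thus

$$w_{jl}-w_{lj}=\sin\eta\,\sin\frac{\pi(j-l)}N, \tag{2}$$

which is a matrix of rank two. The nonsymmetry is slight. If the first argument of the inner product in (1) were turned through the angle $\eta/2$ toward $u_j$, the ring would be symmetric.

Let $y^j$ denote $y$ with its $j$th label reversed. To each $y$ we attach a center and $N$ *test points*:

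$$c_y=-\tfrac12\sum_{l}y_l(u_l+v_l),\qquad a_{y,j}=c_y+y_ju_j .$$

Since $c_{y^j}=c_y+y_j(u_j+v_j)$, we also have

$$a_{y,j}=c_{y^j}-y_jv_j. \tag{3}$$

So $a_{y,j}$ is one of the two points at which the unit circles about $c_y$ and $c_{y^j}$ meet. The other is $a_{y^j,j}$. The next lemma shows that the ring holds $y$ at the first point and $y^j$ at the second.

*Lemma 6.1:* If $|a-a_{y,j}|\le 1/(8N^2)$ for some $j$, then

$$\frac1{8N^2}\le y_lh_l(a,y)\le2\qquad\text{for all } l.$$

*Proof:* Put $\gamma=\frac12(1-\cos\eta)=\sin^2(\pi/4N)\ge1/(4N^2)$. From (1),

$$y_lh_l(a,y)=\tfrac12(1+\cos\eta)-y_l\langle v_l,a-c_y\rangle .$$

The angle between $v_l$ and $\pm u_j$ is an odd multiple of $\eta$, whereas $\pi$ is an even multiple. Hence $|\langle v_l,u_j\rangle|\le\cos\eta$. At $a=a_{y,j}$ the displayed quantity therefore lies in $[\gamma,2-3\gamma]$. Moving $a$ by at most $1/(8N^2)$ changes it by at most $\gamma/2$. □

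## VII. SCORING THE LABELINGS OF THE RING

Suppose that each labeling $y$ receives a score $Q_y(a)$, polynomial in the two real coordinates of $a$. To agree with the ring, the scores must prefer $y$ to $y^j$ at $a_{y,j}$. We will find positive multipliers under which these $N2^N$ inequalities cancel. First we need a classical interpolation identity on a single circle.

*Lemma 7.1:* Let $\xi_l=e^{\mathrm i\theta_l}$, where $0\le\theta_1<\dots<\theta_{2N}<2\pi$. If $T$ is a real polynomial on the plane of degree at most $N-1$, then

$$\sum_{l=1}^{2N}\frac{(-1)^l\,T(\xi_l)}{\prod_{l'\ne l}|\xi_l-\xi_{l'}|}=0 .$$

*Proof:* On the unit circle, $\xi^{N-1}T(\xi)$ agrees with a complex polynomial of degree at most $2N-2$. Its divided difference at $2N$ nodes vanishes:

$$\sum_l\frac{\xi_l^{N-1}T(\xi_l)}{\prod_{l'\ne l}(\xi_l-\xi_{l'})}=0.$$

Now $\xi_l-\xi_{l'}=2\mathrm i\,e^{\mathrm i(\theta_l+\theta_{l'})/2}\sin\frac{\theta_l-\theta_{l'}}2$, and the sine is negative exactly when $l'>l$. So the $l$th denominator equals $(-1)^l\xi_l^{N-1}\prod_{l'\ne l}|\xi_l-\xi_{l'}|$ times a nonzero constant independent of $l$. □

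We apply this to the sets

$$U_y=\{y_ju_j,\ y_jv_j:\ j=1,\dots,N\}.$$

The squares of these points are all the $2N$th roots of unity, so the points are distinct. Moreover, $y_jv_j$ is the $4N$th root of unity immediately following $y_ju_j$. Points of type $u$ and type $v$ therefore alternate around the circle.

For a finite set $U\subset\mathbb C$, let $V(U)$ be the product of the distances between its unordered pairs of points. Define

$$\omega_y(\xi)=\frac{V(U_y)^{1/2}}{\prod_{\xi'\in U_y\setminus\{\xi\}}|\xi-\xi'|}>0\qquad(\xi\in U_y).$$

By Lemma 7.1, for every $y$ and every $T$ of degree at most $N-1$,

$$\sum_j\omega_y(y_ju_j)\,T(y_ju_j)=\sum_j\omega_y(y_jv_j)\,T(y_jv_j). \tag{4}$$

Each test point lies on two of our circles, and receives a weight from each. The factor $V(U_y)^{1/2}$ makes the two weights agree.

*Lemma 7.2:* For all $y$ and $j$, we have $\omega_y(y_ju_j)=\omega_{y^j}(-y_jv_j)$.

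*Proof:* Write $u=y_ju_j$, $v=y_jv_j$, and $G=U_y\setminus\{u,v\}$. Then $U_{y^j}=G\cup\{-u,-v\}$. Let $\Pi(\xi)=\prod_{\xi'\in G}|\xi-\xi'|$. We have $V(U_y)=V(G)\,|u-v|\,\Pi(u)\Pi(v)$, and similarly for $y^j$. Hence

$$\omega_y(u)^2=\frac{V(G)}{|u-v|}\,\frac{\Pi(v)}{\Pi(u)},\qquad \omega_{y^j}(-v)^2=\frac{V(G)}{|u-v|}\,\frac{\Pi(-u)}{\Pi(-v)} .$$

It remains to show that $\Pi(u)\Pi(-u)=\Pi(v)\Pi(-v)$. Note that

$$\Pi(\xi)\Pi(-\xi)=\prod_{\xi'\in G}|\xi^2-\xi'^2| .$$

Here $\xi'^2$ runs through the $2N$th roots of unity other than $u^2$ and $v^2$. The product of the distances from one $2N$th root of unity to all the others is $2N$. The displayed product therefore equals $2N/|u^2-v^2|$ both for $\xi=u$ and for $\xi=v$. □

*Theorem 7.3:* There is no family $\{Q_y\}$ of real polynomials on the plane, each of degree at most $N-1$, such that

$$Q_y(a_{y,j})>Q_{y^j}(a_{y,j})\qquad\text{for all } y \text{ and } j.$$

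*Proof:* Put $T_y(\xi)=Q_y(c_y+\xi)$. By (3) and Lemma 7.2, the inequalities would give

$$\omega_y(y_ju_j)\,T_y(y_ju_j)>\omega_{y^j}(-y_jv_j)\,T_{y^j}(-y_jv_j).$$

Sum over $y$ and $j$, and on the right use $y^j$ as the summation variable. The result is

$$\sum_y\sum_j\omega_y(y_ju_j)\,T_y(y_ju_j)>\sum_y\sum_j\omega_y(y_jv_j)\,T_y(y_jv_j).$$

This contradicts (4). □

No restriction was placed on how the scores depend on $y$.

## VIII. THE LOWER BOUND

The external point must now be stored in objects. The ring has to read it as an affine function of their labels. At the same time, a functional of low order must obtain nothing better, on average, than a polynomial of low degree in the point. The following encoding does this. It is a version for real parameters of a construction of Sherstov [15, Theorems 4.3 and 5.1], and is proved in Appendix A.

*Lemma 8.1:* Let $k\ge2$ be an integer, and let $R,\delta>0$ satisfy $k(2R/\delta+1)\le2^{k-1}$. There is an affine function $\alpha:\{\pm1\}^{80k}\to\mathbb R$, and for each $\tau\in[-R,R]$ a probability distribution on $\{\pm1\}^{80k}$ with expectation $\mathbf E_\tau$, such that:

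1) $|\alpha(z)-\tau|\le\delta$ for every $z$ of positive probability; and
2) if $f$ is a polynomial of degree $d\le k$, then $\mathbf E_\tau f$ is a polynomial in $\tau$ of degree at most $d$.

This lemma and Theorem 7.3 already bound the order. To bound the number of terms as well, we store each bit redundantly and make a random restriction, in the manner of Krause and Pudlák [8].

*Proof of Theorem 4.1:* Put $N=k+1$, $R=N+1$, and $\delta=1/(12N^2)$. The hypothesis of Lemma 8.1 holds for $k\ge30$. All test points have modulus at most $R$.

For $z=(z',z'')\in\{\pm1\}^{160k}$, set $\hat a(z)=\alpha(z')+\mathrm i\,\alpha(z'')$. Given $a$ in the square $[-R,R]^2$, draw $z'$ and $z''$ independently, with parameters $\operatorname{Re}a$ and $\operatorname{Im}a$. Write $\mathbf E_a$ for the expectation. Then, with probability one,

$$|\hat a(z)-a|\le\sqrt2\,\delta<1/(8N^2). \tag{5}$$

Applying part 2) of the lemma to each monomial shows that $\mathbf E_af$ is a polynomial of degree at most $k$ in the coordinates of $a$ whenever $\deg f\le k$.

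*The system.* The objects are of three kinds.

- There are $160k$ *cells*, one for each coordinate of $z$. A cell has six objects, arranged in three pairs. The members of a pair are joined in both directions by a weight $B>0$. Cell objects have $b_i=0$.
- There are $N$ ring objects. Their fields are given by (1) with $a=\hat a(z)$, where each coordinate of $z$ is replaced by half the sum of the six labels in its cell. Each resulting weight from a cell object to a ring object is also used in the opposite direction.
- The remaining $n-961k-1$ objects have constant field 1 and influence no other field.

Choose $B$ to be at least twice the total absolute weight that any cell object receives from the ring. The only nonsymmetric weights are those inside the ring, so (2) proves assertion 2).

*The words.* A *pattern* $\sigma$ chooses, in every cell, one pair to be labeled $+1$, one pair to be labeled $-1$, and one pair to be free. Let $x(\sigma,z,y)$ be the word that follows $\sigma$, gives both members of each free pair the corresponding coordinate of $z$, gives the ring the labels $y$, and gives all remaining objects $+1$. The fixed pairs cancel, so the ring reads the point $\hat a(z)$. Define

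$$D=\big\{x(\sigma,z,y):\ |\hat a(z)-a_{y,j}|\le1/(8N^2)\text{ for some } j\big\}.$$

In a word of $D$, the quantity $x_ih_i$ lies in $[1/(8N^2),2]$ at a ring object, by Lemma 6.1. It lies in $[B/2,3B/2]$ at a cell object, and equals 1 at the remaining objects. The words of $D$ are therefore strictly consistent, and assertion 3) holds.

*The bound.* Let $A$ rank $D$. Call a term *wide* if it involves objects from more than $k$ cells. Say that a pattern *kills* a term if the term has a factor $p_i(\lambda)$ and the pattern fixes object $i$ at $-\lambda$.

Suppose that some pattern $\sigma$ kills every wide term. Then, for each $y$, the function $z\mapsto A(x(\sigma,z,y))$ is a sum of functions of at most $k$ coordinates, and so has degree at most $k$. Consequently

$$Q_y(a)=\mathbf E_a\,A(x(\sigma,z,y))$$

is a polynomial of degree at most $k=N-1$. When $a=a_{y,j}$, the word $x(\sigma,z,y)$ belongs to $D$ with probability one, by (5). The word $x(\sigma,z,y^j)$ is one of its variants. Taking expectations gives $Q_y(a_{y,j})>Q_{y^j}(a_{y,j})$ for all $y$ and $j$, contrary to Theorem 7.3.

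Thus some wide term survives each pattern. Choose a pattern uniformly at random. A given cell object is fixed at a given label with probability $1/3$, and different cells are independent. Each wide term therefore survives with probability at most $(2/3)^{k+1}$. There must be at least $(3/2)^{k+1}$ wide terms, which is assertion 1). □

With $\rho=16(k+1)^2$, these words have spread at most $\rho$ and require order at least $\sqrt\rho/4$. They exist on $O(\sqrt\rho)$ objects. Hence the exponent of $\rho$ in Theorem 5.3 is the correct one.

## IX. GENERALIZATION TO SELF-SUPPORTING COMPATIBILITIES

Theorem 4.1 applies to functionals with self-support, but Observation 3.2 does not. Self-support allows the slope of $A$ at a word to be chosen without regard to the values of $A$ at other words. It can even be used to reproduce the strictly consistent words exactly.

*Proposition 9.1:* For every pairwise system there is a symmetric system of order at most four, with self-support allowed, that has the same leads at every word.

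*Proof:* Number the labels, and set

$$A(\bar p)=-\sum_i\sum_{\lambda<\mu}p_i(\lambda)p_i(\mu)\,[p_i(\lambda)-p_i(\mu)]\,[s_i(\lambda;\bar p)-s_i(\mu;\bar p)].$$

Start at a word $x$, and move weight $t$ from $x_i$ to another label $\mu$. All summands but one vanish, leaving $A=-t(1-t)(1-2t)\,g_{i\mu}(x)$. The derivative at $t=0$ is $-g_{i\mu}(x)$, as required. □

This functional is zero at every word. It holds the dictionary by placing dips between words, and gives no reason to prefer a word to its misspellings. By Theorem 4.1, no functional of bounded order can supply such a preference in general.

## X. COMPARISONS WITH OTHER DEGREE BOUNDS

Minsky and Papert [11] studied the least order of a polynomial that is positive on a set of words and negative elsewhere. Sherstov [15] showed that this order can be linear in $n$ for an intersection of two halfspaces. Such a bound does not imply ours, because ranking is much easier than recognition.

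To see this, store each input bit in a strongly joined pair, let two further objects read Sherstov's two halfspaces, and make all weights symmetric. Recognizing the strictly consistent words then includes recognizing the intersection. Nevertheless, a functional of order two ranks them. We have borrowed Sherstov's encoding, but the obstruction to ranking is Theorem 7.3, which depends on nonsymmetry.

Rings with slightly shifted couplings are familiar as models of head direction cells [17]. A small rotation also appears in Ahmadi's stable cubic vector fields, whose homogeneous polynomial Lyapunov functions need arbitrarily high degree [1]. That result requires monotonicity along all trajectories. Ours imposes conditions only at stable words and their variants.

## XI. SUMMARY AND CONCLUSIONS

We have compared the two extensions of symmetric pairwise relaxation labeling, keeping the objects and labels fixed and excluding self-support. With at most three objects, symmetric pairwise compatibilities can keep every strictly consistent word. With four, they may be unable to. With $n$ objects, the order needed in the worst case is $\Theta(n)$, and exponentially many coefficients may be required. Two labels and a skew part of rank two are enough for this to happen.

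Up to a logarithmic factor, the worst order for two labels grows as the square root of the spread, until it becomes linear in $n$. We have not determined whether the logarithm is necessary. Nor have we determined the best constant between the lower bound $n/1000$ and the upper bound $n-1$.

## APPENDIX A
## ENCODING A REAL NUMBER

We prove Lemma 8.1. The first two steps follow Sherstov [15], with a second moment estimate to make the constants explicit. Put $L=40k$, and choose a prime $M$ with $2^{k-1}<M\le2^k$.

*Step 1 (residues).* We find $W\in\{0,\dots,M-1\}^L$ such that, for each residue $t$, the set $\{z\in\{0,1\}^L:W\cdot z\equiv t \pmod M\}$ carries a distribution $\nu_t$ under which any $k$ coordinates are uniformly distributed.

Let $\chi_S(z)=(-1)^{\sum_{l\in S}z_l}$. The number $K$ of sets $S$ with $|S|\le2k$ satisfies $K\le(20e)^{2k}\le2^{12k}$. For uniformly random $W$, put

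$$X_{t,S}=\sum_z\chi_S(z)\big(\mathbf 1[W\cdot z\equiv t]-1/M\big).$$

Two distinct nonzero vectors of zeros and ones are linearly independent modulo $M$. The summands with $z\ne0$ are thus pairwise independent, with mean zero and variance at most $1/M$. The summand with $z=0$ is a constant of modulus at most one. Hence $\mathbf EX_{t,S}^2\le2^L/M+1$.

Summing over all $t$ and all $|S|\le2k$, we can fix $W$ so that every $X_{t,S}^2\le2K2^L$. Let $\varphi_t(z)=M2^{-L}\,\mathbf 1[W\cdot z\equiv t]$, and consider the symmetric matrix

$$H_{S,S'}=\sum_z\varphi_t(z)\chi_S(z)\chi_{S'}(z),\qquad |S|,|S'|\le k.$$

Each entry differs from the corresponding entry of the identity by at most $\epsilon=M(2K2^{-L})^{1/2}$. Since $8M^2K^3\le2^{38k+3}\le2^L$, we have $K\epsilon\le\frac12$. So $H$ is within $\frac12$ of the identity in the $\ell^1$ operator norm.

Let $e_\emptyset$ be the unit vector indexed by the empty set. The solution of $H\beta=e_\emptyset$ satisfies $\|\beta-e_\emptyset\|_1\le1$. It follows that $\nu_t=\varphi_t\sum_S\beta_S\chi_S$ is nonnegative. The equation $H\beta=e_\emptyset$ says that $\nu_t$ has mass one and gives mean zero to every $\chi_S$ with $1\le|S|\le k$, as required.

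*Step 2 (integers).* Let $0\le t<M$ be an integer, and draw $z$ from $\nu_t$. Then $q=(W\cdot z-t)/M$ is an integer between 0 and $L$. Draw $z^*\in\{0,1\}^L$ uniformly among the vectors with $q$ ones. With probability one,

$$W\cdot z-M\sum_lz^*_l=t. \tag{6}$$

Consider a monomial $\prod_{l\in S}z_l\prod_{l\in S'}z^*_l$ of degree $d\le k$. Its conditional expectation given $z$ is

$$\prod_{l\in S}z_l\cdot\binom{q}{|S'|}\Big/\binom{L}{|S'|},$$

a polynomial of degree at most $d$ in $(z,t)$. By Step 1, its expectation may be computed with $z$ uniform. The result is a polynomial of degree at most $d$ in $t$.

*Step 3 (real numbers).* Given $\tau\in[-R,R]$, let

$$t=\big\lfloor k(\tau+R)/\delta+Y_1+\dots+Y_k\big\rfloor,$$

where the $Y_l$ are independent and uniform on $[0,1]$. Then $0\le t\le k(2R/\delta+1)<M$ and $|\delta t/k-R-\tau|\le\delta$. Draw $(z,z^*)$ from $t$ as in Step 2. Let $\alpha$ be $\delta/k$ times the left side of (6), minus $R$. This gives part 1).

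Part 2) follows from the reproduction of polynomials by splines [14]. In detail, let $P$ be a polynomial of degree at most $d\le k$, and put $F(b)=P(\lfloor b\rfloor)$. Define

$$\mathcal SF(b)=\int_0^1F(b+u)\,du,\qquad \Delta F(b)=F(b+1)-F(b).$$

In the sense of distributions, $(\mathcal SF)'=\Delta F$. So the $d$th derivative of the continuous function $\mathcal S^kF$ is $\mathcal S^{k-d}\Delta^dF$, which is constant. Thus $\mathbf EP(t)=\mathcal S^kF(k(\tau+R)/\delta)$ is a polynomial of degree at most $d$ in $\tau$.

Finally, change the $2L=80k$ variables affinely from $\{0,1\}$ to $\{\pm1\}$. This preserves degrees and completes the proof. □

## APPENDIX B
## GLOSSARY OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $A$ | A functional (Section II). |
| $a_{y,j}$, $c_y$ | Test points and center for the ring labeling $y$ (Section VI). |
| $\hat a(z)$ | The point of the plane encoded by $z$ (Section VIII). |
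| $g_{i\lambda}(x)$ | Lead of the assigned label over $\lambda$ at object $i$ (Section I). |
| $h_i$ | Field at object $i$ (Section VI). |
| $N$ | Number of ring objects (Section VI). |
| $\rho$ | Bound on the spread (Section III). |
| $u_j$, $v_j$ | Consecutive $4N$th roots of unity (Section VI). |
| $\omega_y$ | Weights on the points of $U_y$ (Section VII). |
| $y^j$ | The labeling $y$ with its $j$th label reversed (Section VI). |

## REFERENCES

[1] A. A. Ahmadi, "On the difficulty of deciding asymptotic stability of cubic homogeneous vector fields," arXiv:1112.0741, 2011.

[2] N. Davey, R. G. Adams, and S. P. Hunt, "High performance associative memory models and symmetric connections," Univ. Hertfordshire Research Archive, no. 2299/6717.

[3] O. Faugeras and M. Berthod, "Improving consistency and reducing ambiguity in stochastic labeling: An optimization approach," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-3, 1981.

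[4] E. Gardner, H. Gutfreund, and I. Yekutieli, "The phase space of interactions in neural networks with definite symmetry," *J. Phys. A*, vol. 22, 1989.

[5] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, 1982.

[6] R. A. Hummel and S. W. Zucker, "On the foundations of relaxation labeling processes," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. PAMI-5, p. 267, 1983.

[7] A. R. Klivans and R. A. Servedio, "Learning intersections of halfspaces with a margin," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[8] M. Krause and P. Pudlák, "On the computational power of depth-2 circuits with threshold and modulo gates," *Theoret. Comput. Sci.*, vol. 174, 1997.

[9] D. Krotov and J. J. Hopfield, "Dense associative memory for pattern recognition," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

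[10] D. A. Miller and S. W. Zucker, "Copositive-plus Lemke algorithm solves polymatrix games," *Oper. Res. Lett.*, vol. 10, 1991.

[11] M. Minsky and S. Papert, *Perceptrons*. Cambridge, MA: MIT Press, 1969.

[12] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[13] M. Pelillo, "The dynamics of nonlinear relaxation labeling processes," *J. Math. Imaging Vision*, vol. 7, p. 309, 1997.

[14] I. J. Schoenberg, "Contributions to the problem of approximation of equidistant data by analytic functions," *Quart. Appl. Math.*, vol. 4, 1946.

[15] A. A. Sherstov, "Optimal bounds for sign-representing the intersection of two halfspaces by polynomials," *Combinatorica*, vol. 33, 2013. Theorem numbers refer to arXiv:0910.4224.

[16] J. Šíma, P. Orponen, and T. Antti-Poika, "On the computational complexity of binary and analog symmetric Hopfield nets," *Neural Comput.*, vol. 12, 2000.

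[17] K. Zhang, "Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: A theory," *J. Neurosci.*, vol. 16, 1996.
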